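\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vth}{\vec{\theta}}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vpi}{\vec{\pi}}
\newcommand{\vR}{\vec{R}}
\newcommand{\vr}{\vec{r}}
\newcommand{\vf}{\vec{f}}
\newcommand{\vft}{\tilde{\vec{f}}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vh}{\vec{h}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vze}{\vec{\zeta}}
\newcommand{\zero}{\vec{0}}
\newcommand{\one}{\vec{1}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
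\newcommand{\Dc}{\mathcal{D}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{Multi-Agent Fact Checking:\\ When the Online Estimator Learns the Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online estimator proposed by Verma, Mohajer and Touri for learning the error probabilities $\pi_i$ of $n$ fact-checking agents from their verdicts alone. With square-summable step-sizes and a resetting mechanism, it is known to approach a set of equilibria that contains incorrect points. For $n\ge3$, we determine exactly when it is almost surely consistent. If no agent has $\pi_i=1/2$, it converges to $\vpi$ or $\one-\vpi$ from every nontrivial initial point, without resetting. If some agent flips a fair coin and at least two do not, it is consistent if and only if the step-sizes are \emph{not} square-summable. We also give one step-size sequence that is consistent for every $\vpi$ and whose averaged estimates attain the Cram\'er--Rao bound whenever three agents are informative.
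\end{abstract}

\section{Introduction}

A platform that screens news with several imperfect checkers must decide how much to trust each of them, usually without seeing the ground truth. Verma, Mohajer and Touri~\cite{vmt} model the checkers as binary symmetric channels and estimate the crossover probabilities $\vpi$ by a recursion that stores one number per agent. Their main result, \cite[Theorem 2]{vmt}, assumes square-summable step-sizes and resets the estimate whenever it leaves the current member of a growing family of compact sets. It shows that the estimate almost surely approaches the zeros of its mean field.

Besides $\vpi$ and its mirror image $\one-\vpi$, these zeros include the uninformative point $\frac12\one$, $2n$ boundary points, and possibly others. The theorem therefore leaves open whether $\vpi$ is learned. For the case where every $\pi_i\neq\frac12$, it is conjectured in~\cite{vmt} that there are no other zeros and that the limit set can be reduced to the stable ones. Our contributions are the following.
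\begin{enumerate}[wide,labelindent=0pt,label=\roman*.]
\item \textit{Exact Criterion for Consistency}: For $n\ge3$, Theorem~\ref{thm:main} decides almost sure consistency for every $\vpi$, every initial point other than $\frac12\one$, and a class of step-sizes wider than that of~\cite{vmt}. Resetting is unnecessary. With square-summable steps, one coin-flipping agent captures the estimator with positive probability. With larger steps, the estimator is consistent for every $\vpi$.
\item \textit{Equilibria}: As a step in the proof, Theorem~\ref{thm:eq} finds all interior zeros of the mean field. This proves \cite[Conjecture 3]{vmt}.
\item \textit{Efficiency}: Theorem~\ref{thm:clt} shows that steps large enough to remove the trap are compatible with the optimal asymptotic covariance.
\end{enumerate}

\textbf{Organization of the Paper}: Sections~\ref{sec:problem} and~\ref{sec:estimator} recall the model and the estimator. Section~\ref{sec:results} states the results. Section~\ref{sec:proof} derives the main theorem from a series of lemmas, whose longer proofs are in the appendices.

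\textbf{Related Work}: The model is the one-coin case of the Dawid--Skene model~\cite{ds}, and the estimator is an instance of the online Expectation-Maximization (EM) algorithm of Capp\'e and Moulines~\cite{cm}. They prove convergence to stationary points under a stability hypothesis, and asymptotic normality conditionally on convergence to a minimum. Convergence to stationary points for an online Dawid--Skene scheme is studied in~\cite{zxy}. For the present estimator, the case $n=2$ is treated in~\cite{acc}, and the conjecture on equilibria was proved for $n=3$ in~\cite{cdc}. Consistent estimators of other kinds are known, based on pairwise correlations~\cite{bc} or on batch EM with a spectral initialization~\cite{zhang}.

For population EM with binary features, Daskalakis, Tzamos and Zampetakis~\cite{dtz18} prove global convergence with two features and observe that EM acts as a power iteration near the uninformative point. We use a stochastic form of this observation. We also borrow from~\cite{dtz17} the idea of differentiating the EM map in the true parameter. A Gaussian analogue of Theorem~\ref{thm:eq} appears in~\cite{dkd}.

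Standard theorems on the avoidance of unstable points~\cite{pemantle,rt} need noise in an unstable direction. That noise vanishes both at $\frac12\one$ and at the boundary equilibria. At the former we adapt Pemantle's argument~\cite{pemantle} to a rescaled coordinate. The mechanism that removes the trap, a second-order drift along a manifold of minima, is known from the study of stochastic gradient descent~\cite{blanc,lwa}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Vectors are bold, $\ve_i$ is the $i$th basis vector, $\|\cdot\|$ is the Euclidean norm, and $d(\cdot,A)$ is the distance to a set $A$. The $\sigma$-algebra generated by the verdicts up to time $t$ is $\Fc_t$. The letter $C$ denotes a finite deterministic constant that may differ between proofs.

\section{Problem Formulation}\label{sec:problem}
The labels $S(t)$ of the statements are independent and uniform on $\{\pm1\}$. Agent $i\in[n]$ reports $R_i(t)=S(t)X_i(t)$. The signs $X_i(t)$ are independent of each other and of the labels, and $\Pr(X_i(t)=-1)=\pi_i\in(0,1)$. Only $\vR(t)$ is observed.

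We use centered coordinates throughout. The true parameter is $\vmu=\one-2\vpi$, so that $\E X_i=\mu_i$. An estimate $\vec P$ of $\vpi$ is represented by $\vth=\one-2\vec P\in\Theta:=(-1,1)^n$. Thus $\vpi$, $\one-\vpi$ and $\frac12\one$ become $\vmu$, $-\vmu$ and $\zero$. Under the parameter $\vth$, the verdicts have distribution
\[
g_{\vth}(\vr)=2^{-n-1}(\Pi_++\Pi_-),\qquad \Pi_\pm=\prod_{i=1}^n(1\pm\theta_ir_i).
\]

\begin{prob}[{\cite[Problem 1]{vmt}}]\label{prob}
Find an online estimator with $d(\vth(t),\Sc)\to0$ almost surely (a.s.), where $\Sc=\{\vth\in\Theta: g_{\vth}=g_{\vmu}\}$.
\end{prob}

Call agent $i$ a \emph{spammer} if $\mu_i=0$ and \emph{informative} otherwise. Let $\nu$ be the number of informative agents. The distribution $g_{\vth}$ determines, and is determined by, the products $\theta_i\theta_j$ with $i\ne j$. Hence $\Sc=\{\pm\vmu\}$ if $\nu\geq3$. If only agents $1$ and $2$ are informative, $\Sc$ is the curve on which $\theta_1\theta_2=\mu_1\mu_2$ and all other coordinates vanish. If $\nu\le1$, then $g_{\vmu}$ is uniform and $\Sc$ is the union of the coordinate axes in $\Theta$.

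\section{Estimator}\label{sec:estimator}
The posterior mean of the label under $\vth$ is
\[
T(\vr,\vth)=\frac{\Pi_+-\Pi_-}{\Pi_++\Pi_-}=\tanh\Big(\sum_{i=1}^n r_i\artanh\theta_i\Big).
\]
In centered coordinates, the estimator of~\cite{vmt} is
\begin{equation}\label{eq:update}
\vth(t+1)=\vth(t)+\eta_t\,\vft(\vR(t+1),\vth(t)),\qquad \vft(\vr,\vth)=T(\vr,\vth)\,\vr-\vth ,
\end{equation}
with a deterministic $\vth(0)\in\Theta$. Its mean field is $\vf(\vth)=\E\,\vft(\vR,\vth)$.

\subsection{Extension to Singly-extreme Vectors}
Let $\bar\Theta$ be the set of points of $[-1,1]^n$ with at most one coordinate equal to $\pm1$. On this set $\Pi_++\Pi_->0$. Therefore $T$, $\vft$, $\vf$ and $\log g_{\vth}$ are smooth on an open neighborhood of $\bar\Theta$ in $\mathbb R^n$.

\subsection{The Step Size}
\begin{assum}\label{as}
The step-sizes are deterministic, $0<\eta_t<1$, $\sum_t\eta_t=\infty$, and $\eta_t\log t\to0$.
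\end{assum}
This assumption is in force from now on. The bound $\eta_t<1$ keeps the iterates in $\Theta$. The last condition is classical~\cite{benaim}. It holds for the non-increasing square-summable sequences of~\cite{vmt}, since these satisfy $t\eta_t^2\to0$.

\subsection{Estimator with Resettings}\label{sec:reset}
The variant analyzed in~\cite{vmt} uses compact sets $\Kc_0\subseteq\Kc_1\subseteq\cdots$ with union $\bar\Theta$. After $q$ resettings, an update~\eqref{eq:update} that lands outside $\Kc_q$ is replaced by a fixed point $\vth_0\in\Kc_0$. We take the sets suggested there: $\Kc_q$ consists of the points of $[-1,1]^n$ with at most one coordinate of modulus above $r_q$, where $0<r_q<1$ and $r_q\uparrow1$.

\section{Main Results}\label{sec:results}
Define
\[
\Nc=\{\zero\}\cup\{s\ve_i:\ \mu_i=0,\ |s|\le1\}.
\]

\begin{thm}[Consistency of the Online Estimator]\label{thm:main}
Let $n\ge3$, $\vpi\in(0,1)^n$ and $\vth(0)\in\Theta\setminus\{\zero\}$. Under Assumption~\ref{as}, the estimator~\eqref{eq:update} satisfies the following.
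\begin{enumerate}[label=(\roman*)]
\item If $\sum_t\eta_t^2=\infty$, or if $\nu\in\{0,1,n\}$, then $d(\vth(t),\Sc)\to0$ a.s. When $\nu\ge3$, this means that $\vec P(t)$ converges to $\vpi$ or to $\one-\vpi$.
\item If $\sum_t\eta_t^2<\infty$ and $2\le\nu\le n-1$, then a.s.\ either $d(\vth(t),\Sc)\to0$ or $\vth(t)$ converges to a point of $\Nc\setminus\{\zero\}$. The two events are disjoint, and the second has positive probability.
\end{enumerate}
\end{thm}

At a limit $s\ve_i$ in part (ii), the fact-checker's decision $\operatorname{sgn}T$ depends only on a spammer, so it is wrong half of the time. Under Assumption~\ref{as}, the estimator thus solves Problem~\ref{prob} for all $\vpi$ precisely when $\sum_t\eta_t^2=\infty$.

The restrictions on $\vth(0)$ and $n$ are necessary. The point $\zero$ is absorbing, and for $n=2$ the line $\theta_1=-\theta_2$ is invariant under every update.

\begin{cor}\label{cor:reset}
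If $\vth_0\in\Theta\setminus\{\zero\}$, Theorem~\ref{thm:main} also holds for the estimator with resettings of Section~\ref{sec:reset}.
\end{cor}

\begin{thm}[Characterization of the Equilibria]\label{thm:eq}
For every $\vpi\in(0,1)^n$, the zeros of $\vf$ in $\Theta$ form the set $\Sc\cup(\Nc\cap\Theta)$. In particular, if $\nu=n\ge3$, they are $\vmu$, $-\vmu$ and $\zero$.
\end{thm}

\begin{thm}[Efficiency]\label{thm:clt}
Let $\nu\ge3$, $\vth(0)\in\Theta\setminus\{\zero\}$ and $\eta_t=((t+2)\log(t+2))^{-1/2}$. Then $\vth(t)\to\varsigma\vmu$ a.s.\ for a random sign $\varsigma$. The Fisher information matrix $I$ of $g_{\vth}$ at $\vmu$ is invertible, and
\[
\sqrt N\Big(\frac{\varsigma}{N}\sum_{t=0}^{N-1}\vth(t)-\vmu\Big)
\]
converges in distribution to the centered Gaussian law with covariance $I^{-1}$.
\end{thm}

These three statements are proved in Appendices~\ref{app:sa}, \ref{app:eq} and~\ref{app:clt}, respectively.

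\section{Proof of Main Theorem}\label{sec:proof}
The argument has three stages.
\begin{enumerate}[wide,labelindent=5pt,label=(\arabic*)]
\item Lemmas~\ref{lem:noise}--\ref{lem:stable} control the noise and keep the iterates in a compact subset of $\bar\Theta$.
\item Lemma~\ref{lem:calib} identifies the zeros of $\vf$. Lemma~\ref{lem:tri} then lists the possible limits.
\item Lemmas~\ref{lem:boundary} and~\ref{lem:origin} exclude the isolated boundary equilibria and the origin. Lemma~\ref{lem:spam} treats the rest of $\Nc$, where $\sum_t\eta_t^2$ decides the outcome.
\end{enumerate}
Changing the signs of $\mu_i$, $\theta_i$ and $R_i$ together preserves the model and the recursion, so we assume $\mu_i\geq0$ for all $i$. If $\nu\le1$, we take $\vmu=\zero$, which does not change $g_{\vmu}$. We also use the symmetry $\vft(\vr,-\vth)=-\vft(\vr,\vth)$.

\subsection{Stochastic Approximation}
The first two lemmas are versions of standard tools (see~\cite{benaim}). The variance on the right of~\eqref{eq:noise} will matter for spammers.

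\begin{lem}\label{lem:noise}
Let $\xi(t+1)$ be uniformly bounded real martingale differences, and let $\sigma_t^2=\E[\xi(t+1)^2\mid\Fc_t]$. Almost surely, for every $\epsilon>0$, all large $k$ and all $l>k$,
\begin{equation}\label{eq:noise}
\Big|\sum_{t=k}^{l-1}\eta_t\xi(t+1)\Big|\le\epsilon+\epsilon\sum_{t=k}^{l-1}\eta_t\sigma_t^2 .
\end{equation}
\end{lem}

Say that a real sequence $y_t$ has \emph{drift} $h_t$ if, for every $\epsilon>0$, all large $k$ and all $l>k$,
\[
\Big|y_l-y_k-\sum_{t=k}^{l-1}\eta_th_t\Big|\le\epsilon+\epsilon\sum_{t=k}^{l-1}\eta_t .
\]
Let $H(t)$ be adapted and uniformly bounded. By Lemma~\ref{lem:noise}, on almost every path with $y_{t+1}-y_t=\eta_t(H(t+1)+o(1))$, the sequence $y_t$ has drift $\E[H(t+1)\mid\Fc_t]$. All drifts below are obtained this way. If the natural $H(t+1)$ is bounded only for $\vth(t)$ in a region where the path eventually stays, we set it to zero outside that region.

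\begin{lem}\label{lem:lyap}
Let $\vec z_t$ lie in a compact set $K$, with $\|\vec z_{t+1}-\vec z_t\|=O(\eta_t)$. Let $W$ and $G\le0$ be continuous on $K$. Suppose that $W$ takes finitely many values on $\{G=0\}$ and that $W(\vec z_t)$ has drift $G(\vec z_t)$. Then $d(\vec z_t,\{G=0\})\to0$.
\end{lem}

\begin{lem}\label{lem:stable}
There is a deterministic compact convex set $\Kc\subset\bar\Theta$ such that a.s.\ $\vth(t)\in\Kc$ for all large $t$.
\end{lem}

These lemmas are proved in Appendix~\ref{app:sa}.

\subsection{Lyapunov Function and Equilibria}
As in~\cite{vmt,cm}, let $V(\vth)=D_{\rm KL}(g_{\vmu}\|g_{\vth})$. Differentiating $g_{\vth}$ gives
\begin{equation}\label{eq:grad}
\tilde f_i(\vr,\vth)=(1-\theta_i^2)\frac{\partial\log g_{\vth}(\vr)}{\partial\theta_i},\qquad f_i=-(1-\theta_i^2)\frac{\partial V}{\partial\theta_i}.
\end{equation}
So $\inp{\nabla V}{\vf}\le0$ on $\bar\Theta$, with equality exactly where $\vf=\zero$. If $\theta_i=\pm1$, then $T=\pm R_i$. The zeros of $\vf$ in $\bar\Theta\setminus\Theta$ are therefore the $2n$ points $\pm\vze^i$ found in~\cite{vmt}, where $\zeta^i_i=1$ and $\zeta^i_j=\mu_i\mu_j$ for $j\neq i$.

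To study interior zeros, define for $p,\tau\in(-1,1)$
\[
u_p(\tau)=\frac{(1-p^2)\tau}{1-p^2\tau^2},\qquad d_p(\tau)=1-\tau u_p(\tau)=\frac{1-\tau^2}{1-p^2\tau^2}.
\]
For a set $J$ of agents, put
\[
T_J=\tanh\Big(\sum_{j\in J}X_j\artanh\theta_j\Big),\qquad \alpha_J(p)=\E\,u_p(T_J),\qquad \delta_J(p)=\E\,d_p(T_J).
\]
If $i\notin J$ and $\theta_i=p$, the addition formula for $\tanh$ gives $T_{J\cup\{i\}}=u_p(T_J)+pX_i\,d_p(T_J)$. Hence
\begin{equation}\label{eq:mM}
\begin{aligned}
m&:=\E\,T_{J\cup\{i\}}=\alpha_J(p)+\mu_ip\,\delta_J(p),\\
M_i&:=\E[X_iT_{J\cup\{i\}}]=\mu_i\alpha_J(p)+p\,\delta_J(p).
\end{aligned}
\end{equation}
Since $\vft$ is even in $\vr$, we may compute $\vf$ with $\vec X$ in place of $\vR$. Taking $J=[n]\setminus\{i\}$, we get
\begin{equation}\label{eq:fi}
f_i(\vth)=M_i-\theta_i=\mu_i\alpha_J(\theta_i)-\theta_i\big(1-\delta_J(\theta_i)\big).
\end{equation}

For $0<c\le1$, call the means \emph{$c$-admissible on $J$} if $c\theta_j\le\mu_j\le\min\{1,\theta_j/c\}$ for all $j\in J$. The next lemma says that if every agent in a group is misjudged by a factor of at most $1/c$, then so is the group.

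\begin{lem}\label{lem:calib}
Let $\theta_j\in(0,1)$ for $j\in J$, and let the means be $c$-admissible on $J$. Then, for $|p|<1$,
\[
c\,\alpha_J(p)\le1-\delta_J(p)\le\alpha_J(p)/c .
\]
Both inequalities are strict if $c<1$, $|J|\ge2$ and $p\ne0$.
\end{lem}

Appendix~\ref{app:eq} proves this lemma and deduces Theorem~\ref{thm:eq} from it.

\begin{lem}\label{lem:tri}
Almost surely, one of the following holds: (a) $d(\vth(t),\Sc)\to0$; (b) $\nu\ge2$ and $d(\vth(t),\Nc)\to0$; (c) $\nu\ge3$ and $\vth(t)$ converges to $\vze^i$ or $-\vze^i$ for an informative agent $i$.
\end{lem}
\begin{proof}
By Theorem~\ref{thm:eq}, the zero set of $\vf$ in $\bar\Theta$ is $\Sc\cup\Nc\cup\{\pm\vze^i: i\in[n]\}$. The function $V$ is constant on $\Sc$ and on $\Nc$, so it takes finitely many values on this set. By Lemma~\ref{lem:stable} and Taylor's formula on $\Kc$, the sequence $V(\vth(t))$ has drift $\inp{\nabla V}{\vf}(\vth(t))$. By Lemma~\ref{lem:lyap}, the iterates approach the zero set.

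If $\nu\le1$, the zero set is the closure of $\Sc$. If $\nu=2$, it is the disjoint union of this closure and $\Nc$. If $\nu\ge3$, it is the disjoint union of $\Nc$, the points $\pm\vmu$, and the points in (c). The increments tend to zero, so the iterates approach just one of these compact pieces.
\end{proof}

\subsection{Boundary Behavior and the Uninformative Point}

\begin{lem}\label{lem:boundary}
If $\nu\ge3$ and $\mu_i\ne0$, then a.s.\ $\vth(t)$ converges neither to $\vze^i$ nor to $-\vze^i$.
\end{lem}

\begin{lem}\label{lem:origin}
If $n\ge3$, $\nu\ge2$ and $\vth(0)\ne\zero$, then $\Pr(\vth(t)\to\zero)=0$.
\end{lem}

The proofs are in Appendices~\ref{app:boundary} and~\ref{app:origin}.

\subsection{Behavior in the Presence of a Spammer}
The axis of a spammer consists of equilibria, and its outer part attracts nearby trajectories of the mean field. The noise keeps the iterates at a distance of order $\sqrt{\eta_t}$ from the axis, where the mean field moves them toward the origin by an amount of order $\eta_t^2$ per step. This suggests the following dichotomy, which is proved in Appendix~\ref{app:spam}.

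\begin{lem}\label{lem:spam}
Let $\mu_i=0$.
\begin{enumerate}[label=(\roman*)]
\item The coordinate $\theta_i(t)$ converges a.s.
\item If $\sum_t\eta_t^2=\infty$, then a.s.\ $\vth(t)$ does not converge to any $s\ve_i$ with $s\ne0$.
\item Suppose $\sum_t\eta_t^2<\infty$, and let $\vth^*=s^*\ve_i$ with $1-1/n<(s^*)^2<1$. For every small $r>0$ and all large $k$, on the event $\|\vth(k)-\vth^*\|\le r/2$,
\[
\Pr\big(\|\vth(t)-\vth^*\|<r\text{ for all }t\ge k\mid\Fc_k\big)\ge1/2 .
\]
\end{enumerate}
\end{lem}

\subsection{Convergence of Estimator}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:boundary} excludes case (c) of Lemma~\ref{lem:tri}. In case (b), the informative coordinates tend to zero and the others converge by Lemma~\ref{lem:spam}(i). So $\vth(t)$ converges to a point of $\Nc$, which is not $\zero$ by Lemma~\ref{lem:origin}. No such point exists if $\nu=n$, and Lemma~\ref{lem:spam}(ii) excludes all of them if $\sum_t\eta_t^2=\infty$. This proves (i) and the alternative in (ii).

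It remains to show that failure has positive probability in (ii). Take $\vth^*$ and $r$ as in Lemma~\ref{lem:spam}(iii), with $r<d(\vth^*,\Sc)$. Choose $\vmu'\in\Theta$ with no zero coordinate and $\|\vmu'-\vth^*\|<r/4$. By part (i), applied with $\vmu'$ as the true parameter, there is a sequence of verdicts that drives~\eqref{eq:update} from $\vth(0)$ to $\vmu'$ or to $-\vmu'$. For all large $k$, its first $k$ terms place $\vth(k)$ within $r/2$ of $\vth^*$ or $-\vth^*$. Every finite sequence of verdicts has positive probability under $\vmu$. By Lemma~\ref{lem:spam}(iii), the iterates then stay away from $\Sc$ forever with positive probability.
\end{proof}

\section{Conclusion and future work}
We have determined when the online fact-checker is consistent. It needs neither resetting nor a careful initialization, and step-sizes slightly too large to be square-summable protect it from spammers at no asymptotic cost after averaging. Our results are asymptotic. It remains to bound the time spent near a spammer's axis, and to treat biased sources and agents who judge only some of the statements.

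\appendix

\section{Proof of Stochastic Approximation Lemmas}\label{app:sa}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $|\xi|\le C$ and fix a rational $\epsilon\in(0,1/C]$. Put $\bar\eta_k=\sup_{t\ge k}\eta_t=o(1/\log k)$ and $L=\epsilon/\bar\eta_k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each of the two processes
\[
\exp\Big(L\sum_{t=k}^{l-1}\eta_t\big(\pm\xi(t+1)-\epsilon\sigma_t^2\big)\Big),\qquad l\ge k,
\]
is a supermartingale. By the maximal inequality, \eqref{eq:noise} fails for some $l$ with probability at most $2e^{-\epsilon^2/\bar\eta_k}$. This is summable in $k$, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
If $W(\vec z_t)$ does not converge, it upcrosses infinitely often some interval $[a,b]$ disjoint from $W(\{G=0\})$. We have $G\le-\epsilon$ on $W^{-1}[a,b]$ for some $0<\epsilon<(b-a)/2$. By the definition of drift, $W(\vec z_t)$ gains at most $\epsilon$ during any late stay in $[a,b]$. Its increments tend to zero, so a late upcrossing is impossible. Thus $W(\vec z_t)$ converges.

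Suppose $G(\vec z_k)\le-2c<0$ for infinitely many $k$. By uniform continuity, there is $\rho>0$ such that, for these $k$, $G(\vec z_l)\le-c$ as long as $\sum_{t=k}^{l-1}\eta_t\le2\rho$. Choosing $l$ with this sum in $[\rho,2\rho]$ gives $W(\vec z_l)-W(\vec z_k)\le-c\rho/2$ for large $k$. This contradicts convergence. So $G(\vec z_t)\to0$, and compactness finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We apply to the iterates a pairwise bound that is used in~\cite{vmt} for equilibria. Fix constants with $1+\max_{i\ne j}|\mu_i\mu_j|<L_0<L<2$. Let $\Kc$ be the set of $\vth\in[-1,1]^n$ with $|\theta_i|+|\theta_j|\le L$ for all $i\ne j$. For $i\neq j$ and signs $a,b$, put $y_t=a\theta_i(t)+b\theta_j(t)$. Since $(aR_i+bR_j)T\le1+abR_iR_j$,
\[
y_{t+1}-y_t\le\eta_t\big(1+|\mu_i\mu_j|-y_t+\xi(t+1)\big),
\]
where $\xi(t+1)=ab(R_i(t+1)R_j(t+1)-\mu_i\mu_j)$. Take $\epsilon>0$ small and $k$ large. If $y_t\ge L_0$ for $k\le t<l$, Lemma~\ref{lem:noise} gives $y_l\le y_k+\epsilon-\epsilon\sum_{t=k}^{l-1}\eta_t$. So $y_t<L_0$ infinitely often. As the increments tend to zero, a late excursion above $L_0$ cannot reach $L$.
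\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reset}]
In the preceding proof, take $L_0$ also larger than the sum of the two largest moduli of the coordinates of $\vth_0$. The variables $\xi$ do not depend on the iterates. So a.s., after any sufficiently late resetting, all updates proposed by~\eqref{eq:update} lie in $\Kc$. Since $\Kc\subseteq\Kc_q$ for large $q$, there are finitely many resettings. The estimator therefore eventually agrees with one of countably many runs of~\eqref{eq:update}: the run from $\vth(0)$, or a run from $\vth_0$ started at a deterministic time. The almost sure conclusions of Theorem~\ref{thm:main} hold for all these runs simultaneously.

The proof that failure has positive probability also carries over. For small $r$, the balls of radius $r$ around $\pm\vth^*$ lie in $\Kc_0$, so a run that stays in one of them is never reset.
\end{proof}

\section{Characterization of the Equilibria}\label{app:eq}

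\subsection{Preliminaries for Lemma~\ref{lem:calib}}
By evenness and continuity, it suffices to treat $0<p<1$. Write $\alpha=\alpha_J(p)$, $\delta=\delta_J(p)$ and $\partial_j=\partial/\partial\mu_j$. All expectations are affine in each $\mu_j$. A superscript $(j)$ means that $\mu_j$ is set to $0$. Let $i\notin J$ be an auxiliary agent with $\theta_i=p$.

If $c=1$, then $\mu_j=\theta_j$ on $J$. With $\mu_i=p$, the function $T$ is the true posterior mean of $S$, so $M_i=\E[R_iS]=p$. By~\eqref{eq:mM},
\begin{equation}\label{eq:c1}
\alpha=1-\delta\qquad\text{when }c=1.
\end{equation}
If $c<1$, let $J_-=\{j\in J:\mu_j=c\theta_j\}$ and $J_+=\{j\in J:\mu_j=\theta_j/c\}$. To \emph{tighten} $(c,\vmu)$ is to increase $c$ slightly while keeping these equalities and fixing the other means on $J$. This preserves admissibility. We write $\Dc$ for $c\,\frac{d}{dc}$ along this path.

Next we single out one agent $j\in J$. Put $q=\theta_j$, $\tau=T_{J\setminus\{j\}}$, and
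\[
p_\pm=\frac{p\pm q}{1\pm pq},\quad b=\frac{q(1-p^2)}{1-p^2q^2},\quad \lambda=qb,\quad \kappa=p_+p_-,\quad \omega=\frac{1-\tau^2}{(1-p_+^2\tau^2)(1-p_-^2\tau^2)}.
\]
Then $0<\lambda<1$, $p_\pm=p(1-\lambda)\pm b$ and $1+\kappa=(1+p^2)(1-\lambda)$. Let
\[
u=\tfrac12\big(u_{p_+}(\tau)+u_{p_-}(\tau)\big),\qquad v=\tfrac12\big(u_{p_-}(\tau)-u_{p_+}(\tau)\big),\qquad d=1-\tau u .
\]
Applying the addition formula separately for $X_i=X_j$ and $X_i=-X_j$ gives
\begin{equation}\label{eq:pair}
T_{J\cup\{i\}}=u+\beta_iX_i+\beta_jX_j-vX_iX_j,
\end{equation}
where $\beta_i$ and $\beta_j$ are the half-sum and half-difference of $p_+d_{p_+}(\tau)$ and $p_-d_{p_-}(\tau)$. Direct computation yields
\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_i&=p(1-\lambda)d+b\tau v=p(1-\lambda)\,\omega\,(1-\kappa\tau^2),\\
\beta_j&=bd+p(1-\lambda)\tau v=b\,\omega\,(1+\kappa\tau^2),\\
v&=2pb(1-\lambda)\,\omega\,\tau,
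\end{aligned}
\end{equation}
as well as
\begin{gather}
\beta_i+pq\beta_j=pd+q\tau v,\qquad \beta_j+pq\beta_i=qd+p\tau v,\label{eq:sum}\\
u=\frac{v}{2pq}\Big(1+p^2q^2+(1-p^2)(1-q^2)\frac{\tau^2}{1-\tau^2}\Big).\label{eq:uv}
\end{gather}
Comparing~\eqref{eq:pair} with~\eqref{eq:mM}, we get $\alpha=\E[u+\mu_j\beta_j]$ and $p\delta=\E[\beta_i-\mu_jv]$. Since $\tau v\ge0$, for all means in $[0,1]$,
\begin{equation}\label{eq:basic}
\partial_j\alpha\ge b\,\E d>0,\qquad \delta^{(j)}\ge(1-\lambda)\E d .
\end{equation}
If $|J|\ge2$, then $\E[\tau v]>0$, so the inequality for $\delta^{(j)}$ is strict. When all means vanish, $\alpha=0$ by symmetry. Hence $\alpha>0$ for admissible means on a nonempty $J$. We write $b_j$ for $b$ when $j$ varies.

If $J=\emptyset$, then $\alpha=1-\delta=0$. If $J=\{j\}$, then $\tau=0$ and
\begin{equation}\label{eq:single}
\alpha=\mu_jb,\qquad 1-\delta=\theta_jb .
\end{equation}
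The lemma holds in both cases. From now on, $|J|\ge2$ and $c<1$.

\subsection{The upper bound in Lemma~\ref{lem:calib}}
We use induction on $|J|$. Assume the upper bound for all smaller sets and all values of $c$ and $p$. Put
\[
A_j=1-\alpha^{(j)}/c=1-\E u/c,\qquad \ell_j=\mu_jb_j/c .
\]
The induction hypothesis for $J\setminus\{j\}$ at $p_\pm$ gives
\begin{equation}\label{eq:dA}
\E d\ge A_j .
\end{equation}
Since $\mu_j\ge cq$, \eqref{eq:basic} and~\eqref{eq:dA} give $\alpha/c\ge1-\E d+\lambda\E d$, and then
\begin{equation}\label{eq:P}
\delta^{(j)}\ge1-\alpha/c .
\end{equation}
The same derivation gives~\eqref{eq:P} for every subset of $J$ containing $j$, and for every $p\in(-1,1)$ by evenness and continuity.

\emph{Step 1: we show that}
\begin{equation}\label{eq:euler}
\Phi:=\alpha/c-\sum_{j\in J}\ell_jA_j\ge0 .
\end{equation}
By~\eqref{eq:basic} and~\eqref{eq:dA}, $\partial_k\alpha\ge b_kA_k$ for all $k\in J$. For $j\ne k$, apply~\eqref{eq:basic} to agent $k$ with $\mu_j=0$, and then apply~\eqref{eq:P} to $J\setminus\{k\}$. With $p_\pm$ formed from $p$ and $\theta_k$, this gives
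\[
\partial_k\alpha^{(j)}\ge\frac{b_k}{2}\sum_\pm\delta^{(j)}_{J\setminus\{k\}}(p_\pm)\ge\frac{b_k}{2}\sum_\pm\Big(1-\frac{\alpha_{J\setminus\{k\}}(p_\pm)}{c}\Big)=b_kA_k .
\]
Now replace $(c,\vmu)$ by $(\rho c,\rho\vmu)$ with $0<\rho\le1$. This preserves admissibility and each $\ell_j$. Let a dot denote $\rho\,\frac{d}{d\rho}$. The two derivative bounds give
\[
(\alpha/c)^{\textstyle\cdot}\ge\sum_k\ell_kA_k-\alpha/c=-\Phi,\qquad
(\alpha^{(j)}/c)^{\textstyle\cdot}\ge\sum_{k\ne j}\ell_kA_k-\alpha^{(j)}/c\ge-\Phi,
\]
where the last step uses $\alpha^{(j)}/c\le\alpha/c-\ell_jA_j$. Hence $\dot\Phi\ge-K\Phi$ with $K=1+\sum_j\ell_j$, so $\rho^K\Phi$ is nondecreasing. Also, $\Phi$ is a polynomial in $\rho$, because $\alpha$ vanishes when all means do. Thus $\rho^K\Phi\to0$ as $\rho\to0$, and~\eqref{eq:euler} follows.

\emph{Step 2: if $\Lambda:=\alpha/c+\delta-1\le0$, then $\Dc\Lambda<0$.} We have
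\[
\Dc\Lambda=-\alpha/c+\sum_{j\in J_-}\mu_j\partial_j\Lambda-\sum_{j\in J_+}\mu_j\partial_j\Lambda .
\]
By~\eqref{eq:euler}, it suffices to show that every $j\in J$ contributes strictly less than $\ell_jA_j$. Agents outside $J_-\cup J_+$ contribute zero, and $A_j\ge1-\alpha/c\ge\delta>0$. For the others, note that
\begin{equation}\label{eq:affine}
\mu_j\partial_j\Lambda=\Lambda-\Lambda^{(j)}\le A_j-\delta^{(j)} .
\end{equation}
If $j\in J_-$, then $\ell_j=\lambda$. By~\eqref{eq:basic} and~\eqref{eq:dA}, $\delta^{(j)}>(1-\lambda)A_j$, so~\eqref{eq:affine} gives the claim.

If $j\in J_+$, then $\ell_j=\lambda/c^2$. By~\eqref{eq:beta}, the contribution is
\[
G:=-\mu_j\partial_j\Lambda=\ell_j\E[\omega B],\qquad B=2c(1-\lambda)\tau-1-\kappa\tau^2 .
\]
Let $x=\lambda+\kappa\tau^2$, which is nonnegative because $\kappa\ge-\lambda$. Since $2c\tau-1\le c^2$, we have $B\le(1-\lambda)c^2-x$. Therefore
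\[
(1+\ell_j)B\le(1-\lambda)(c^2+\lambda)-x<(1-\lambda)(1+\lambda-x)=(1-\lambda)(1-\kappa\tau^2).
\]
Multiplying by $\ell_j\omega$ and taking expectations gives $(1+\ell_j)G<\ell_j\delta^{(j)}$. By~\eqref{eq:affine}, $\delta^{(j)}-G\le A_j$, so $G<\ell_jA_j$.

\emph{Step 3.} Suppose $\Lambda\le0$ at an admissible pair with $c=c_0<1$. Minimize $\Lambda$ over the compact set of admissible pairs $(c,\vmu)$ with $c_0\le c\le1$. By Step 2, the minimum is negative. By~\eqref{eq:c1}, it is attained at some $c<1$, where tightening decreases $\Lambda$ further. This contradiction proves $\Lambda>0$. \qed

\subsection{The lower bound in Lemma~\ref{lem:calib}}
Give the auxiliary agent the mean $\mu_i=cp$. Write $T=T_{J\cup\{i\}}$ and
\[
\Gamma:=M_i-p=p(c\alpha+\delta-1).
\]
This function extends continuously to $p\in[0,1]$. It vanishes when $p=0$, $p=1$ or $c=1$. Suppose $\Gamma\ge0$ at some admissible point with $c=c_0<1$ and $0<p<1$. Maximize $\Gamma$ over $c\in[c_0,1]$, $p\in[0,1]$ and the $c$-admissible means on $J$. There is a maximizer with $c<1$, $0<p<1$ and $\Gamma\ge0$. We work at this point and show that $\Dc\Gamma>0$, which is a contradiction.

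\emph{Step 1: with $m_j:=\partial_jm$, we show that}
\begin{equation}\label{eq:budget}
\sum_{j\in J}\theta_jm_j\le c\alpha .
\end{equation}
Stationarity in $p$ reads $c\alpha+(1-\E T^2)/(1-p^2)=1$, that is, $\E T^2=c\alpha+p^2(1-c\alpha)$. Bessel's inequality for the orthogonal functions $1$ and $X_k-\mu_k$ gives
\[
\E T^2\ge m^2+(1-\mu_i^2)p^2\delta^2+\sum_{j\in J}(1-\mu_j^2)m_j^2 .
\]
By~\eqref{eq:mM}, the first two terms sum to $\alpha m+p\delta M_i$. Since $\Gamma\ge0$, we have $p\delta M_i\ge p^2\delta\ge p^2(1-c\alpha)$. Hence
\begin{equation}\label{eq:bessel}
\sum_{j\in J}(1-\mu_j^2)m_j^2\le\alpha(c-m).
\end{equation}
Let $\alpha_j,\delta_j$ be the values of $\alpha,\delta$ for the set $(J\cup\{i\})\setminus\{j\}$ at the argument $\theta_j$. By~\eqref{eq:mM}, $m=\alpha_j+\mu_j\theta_j\delta_j$ and $m_j=\theta_j\delta_j>0$.

If $m\ge c$, then~\eqref{eq:bessel} forces $\mu_j=1$, and so $\theta_j\ge c$, for all $j\in J$. Then $T_J$ is a constant larger than $c$, and $\Gamma=p\,u_p(T_J)(c-T_J)<0$. Therefore $m<c$.

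The means are $c$-admissible on $J\cup\{i\}$, so the upper bound already proved gives
\begin{equation}\label{eq:upj}
\alpha_j\ge c(1-\delta_j).
\end{equation}
Thus $c-m\le(c-\mu_j\theta_j)\delta_j\le c(1-\mu_j^2)\delta_j$, that is, $(1-\mu_j^2)m_j\ge\theta_j(c-m)/c$. Inserting this in~\eqref{eq:bessel} proves~\eqref{eq:budget}.

\emph{Step 2.} Tightening with $p$ fixed and $\mu_i=cp$ gives
\[
\Dc\Gamma=cp\alpha+\sum_{j\in J_-}\mu_j\partial_jM_i-\sum_{j\in J_+}\mu_j\partial_jM_i .
\]
By~\eqref{eq:budget}, it suffices to show that every $j\in J$ contributes strictly more than $-p\theta_jm_j$. This is clear outside $J_-\cup J_+$. From~\eqref{eq:pair}, $\partial_jM_i=\E[cp\beta_j-v]$ and $m_j=\E[\beta_j-cpv]$.

For $j\in J_-$, we use $1+c^2\ge2c$ and~\eqref{eq:beta} to get
\begin{align*}
\mu_j\partial_jM_i+pqm_j&=q\,\E[p(1+c^2)\beta_j-c(1+p^2)v]\\
&\ge2cpqb\,\E[\omega(1-\tau)(1-\kappa\tau)]>0 .
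\end{align*}

For $j\in J_+$, we have $-\mu_j\partial_jM_i+pqm_j=(q/c)(1-c^2p^2)\E v$, so we must show that $\E v>0$. Here $q\le c$ and $\mu_i\mu_j=pq$. With $M_j=\E[X_jT]$, equations~\eqref{eq:pair} and~\eqref{eq:sum} give
\begin{align*}
(M_i-p)/p&=\E[u(c-\tau)+(q/p)\,v(\tau-1/c)],\\
(M_j-q)/q&=\E[u(1/c-\tau)+(p/q)\,v(\tau-c)].
\end{align*}
The first line is $\Gamma/p\ge0$. The second equals $\alpha_j/c+\delta_j-1$, which is nonnegative by~\eqref{eq:upj}. Add $c$ times the second line to the first. The terms in $u$ combine to $(1+c)u(1-\tau)$. Since $\tau v\ge0$ and $\tau/(1+\tau)\le\frac12$, equation~\eqref{eq:uv} gives
\[
2pq\,u(1-\tau)\le(1+p^2q^2)(1-\tau)v+\tfrac12(1-p^2)(1-q^2)\tau v .
\]
We conclude that $K_1\E v\ge K_2\E[\tau v]$, where
\begin{align*}
K_1&=(1+c)(1+p^2q^2)-2q^2/c-2c^2p^2,\\
K_2&=\tfrac12(1+c)(1+p^2)(1+q^2)-2q^2-2cp^2 .
\end{align*}
Both are affine in each of $p^2\in[0,1]$ and $q^2\in[0,c^2]$. Their corner values are
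\[
\begin{array}{c|cccc}
(p^2,q^2)&(0,0)&(0,c^2)&(1,0)&(1,c^2)\\ \hline
K_1&1+c&1-c&(1-c)(1+2c)&(1+c)(1-c)^2\\
K_2&\frac12(1+c)&\frac12(1-c)(1+2c-c^2)&1-c&(1+c)(1-c)^2
\end{array}
\]
So $K_1,K_2>0$. As $\E[\tau v]>0$, we obtain $\E v>0$. \qed

\subsection{Proof of Theorem~\ref{thm:eq}}
Points of $\Sc$ minimize $V$, so they are zeros of $\vf$. At $s\ve_i$ with $\mu_i=0$ we have $T=sR_i$, and at $\zero$ we have $T=0$. So the points of $\Nc$ are zeros as well.

Conversely, let $\vf(\vth)=\zero$ with $\vth\in\Theta$. Write $\alpha_i,\delta_i$ for the values of $\alpha,\delta$ for $[n]\setminus\{i\}$ at $\theta_i$, and let $m=\E T_{[n]}$. By~\eqref{eq:mM},
\begin{equation}\label{eq:sign}
\theta_i\big(1-(1-\mu_i^2)\delta_i\big)=\mu_im\qquad\text{for all }i .
\end{equation}
We have $\delta_i\le1$, with equality only if $\theta_j=0$ for all $j\ne i$. If $\theta_i\ne0$ for a spammer $i$, then $\delta_i=1$ and $\vth\in\Nc$. Otherwise the spammers do not affect $T$, and we discard them. For the remaining agents, the factor multiplying $\theta_i$ in~\eqref{eq:sign} is positive. So either $\vth=\zero$ or, after replacing $\vth$ by $-\vth$ if needed, all remaining $\theta_i$ are positive. In the latter case, \eqref{eq:fi} gives
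\[
(1-\delta_i)/\alpha_i=\mu_i/\theta_i .
\]
If $\nu=2$, then~\eqref{eq:single} turns this into $\theta_i\theta_j=\mu_i\mu_j$, so $\vth\in\Sc$. If $\nu\ge3$, let $c=\min_i\min\{\mu_i/\theta_i,\theta_i/\mu_i\}$. The means are $c$-admissible, and an agent attaining the minimum has $(1-\delta_i)/\alpha_i\in\{c,1/c\}$. The strict inequalities of Lemma~\ref{lem:calib} force $c=1$, that is, $\vth=\vmu$. \qed

\section{Proof of the Result on Boundary Behavior}\label{app:boundary}
\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
By symmetry, it suffices to treat $\vze^i$. Let $\tau$ be the value of $T(\vR,\vth)$ with $\theta_i$ set to zero. The addition formula gives
\[
1-\theta_i(t+1)=(1-\theta_i(t))\big(1+\eta_t(\Upsilon-1)\big),\qquad \Upsilon=\frac{1-R_i\tau}{1+\theta_iR_i\tau},
\]
with $\Upsilon$ evaluated at $(\vR(t+1),\vth(t))$. The function $\Upsilon$ is continuous at $\vth=\vze^i$, where it equals
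\[
\Upsilon^*=\prod_{j\ne i}\frac{1-\mu_i\mu_jX_iX_j}{1+\mu_i\mu_jX_iX_j}.
\]
By independence,
\[
\E[\Upsilon^*\mid X_i]=\prod_{j\ne i}\Big(1+\frac{2\mu_i\mu_j^2}{1-\mu_i^2\mu_j^2}(\mu_i-X_i)\Big).
\]
Each factor is positive, has mean one, and is nonincreasing in $X_i$. At least two factors are nonconstant, since $\nu\ge3$. Two strictly decreasing functions of $X_i$ have positive covariance, so $\E\Upsilon^*>1$. On the event $\vth(t)\to\vze^i$, the sequence $\log(1-\theta_i(t))$ a.s.\ has the constant positive drift $\E\Upsilon^*-1$. This is incompatible with its tending to $-\infty$.
\end{proof}

\section{Proof of Escape from the Uninformative Point}\label{app:origin}
We first record a fact about a vector $\vv\neq\zero$. The function $\vr\mapsto\inp{\vv}{\vr}\inp{\vw}{\vr}$ is constant on $\{\pm1\}^n$ if and only if
\begin{equation}\label{eq:degenerate}
v_iw_j+v_jw_i=0\qquad\text{for all }i\ne j .
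\end{equation}
These equations say that $\vw$ vanishes outside the support of $\vv$, and that on the support the ratios $w_i/v_i$ are pairwise opposite. If the support has at least three elements, they force $\vw=\zero$.

\begin{proof}[Proof of Lemma~\ref{lem:origin}]
\emph{Step 1: the direction approaches an eigenspace.} Suppose $\vth(t)\ne\zero$, and let $a_i=\artanh\theta_i(t)$ and $Z=\inp{\vec a}{\vR(t+1)}$. Then
\[
\inp{\vec a}{\vth(t+1)}=(1-\eta_t)\inp{\vec a}{\vth(t)}+\eta_tZ\tanh Z>0 .
\]
So the iterates never vanish. Put $\vw_t=\vth(t)/\|\vth(t)\|$. With $\vR=\vR(t+1)$, the vector
\[
\vh:=\vft(\vR,\vth(t))/\|\vth(t)\|=\inp{\vR}{\vw_t}\vR-\vw_t+O(\|\vth(t)\|^2)
\]
is uniformly bounded, and
\begin{equation}\label{eq:polar}
\begin{aligned}
\|\vth(t+1)\|&=\|\vth(t)\|\big(1+\eta_t\inp{\vw_t}{\vh}+O(\eta_t^2)\big),\\
\vw_{t+1}&=\vw_t+\eta_t\big(\vh-\inp{\vw_t}{\vh}\vw_t\big)+O(\eta_t^2).
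\end{aligned}
\end{equation}
The Jacobian of $\vf$ at $\zero$ is $A=\vmu\vmu^\top-\diag(\mu_i^2)$. It is nonzero, has trace zero, and its quadratic form is nonpositive on $\vmu^\perp$. So it has exactly one positive eigenvalue $\lambda_1$, which is simple.

On the event $\vth(t)\to\zero$, the sequence $-\inp{\vw_t}{A\vw_t}$ has drift $-2(\|A\vw_t\|^2-\inp{\vw_t}{A\vw_t}^2)$. This is nonpositive and vanishes only at eigenvectors. By Lemma~\ref{lem:lyap}, and since its increments tend to zero, $\vw_t$ approaches the unit sphere $\mathcal U$ of a single eigenspace. Call its eigenvalue $\lambda'$. By~\eqref{eq:polar}, $\log\|\vth(t)\|$ has drift $\lambda'$, so $\lambda'\le0$. We now fix an eigenvalue $\lambda'\le0$ and show that the event $\{\vth(t)\to\zero,\ d(\vw_t,\mathcal U)\to0\}$ is null.

\emph{Step 2: a repelling coordinate.} We find a unit vector $\vv\perp\mathcal U$ such that~\eqref{eq:degenerate} fails for every $\vw\in\mathcal U$. We also find, near $\zero$, a $C^2$ function $\phi$ and a continuous function $\chi$ with
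\begin{equation}\label{eq:phi}
\phi(\zero)=0,\qquad\nabla\phi(\zero)=\vv,\qquad\inp{\nabla\phi}{\vf}=\chi\phi,\qquad\chi(\zero)>\lambda' .
\end{equation}

Suppose first that $\nu=2$ and $\lambda'<0$, with informative agents $1$ and $2$. Then $\mathcal U=\{\pm(\ve_1-\ve_2)/\sqrt2\}$. Take $\vv=\ve_3$ and $\phi=\theta_3$. By~\eqref{eq:fi}, condition~\eqref{eq:phi} holds with $\chi(\zero)=0$.

In all other cases, let $\vv$ be a unit eigenvector for $\lambda_1$. Since $(\lambda_1+\mu_i^2)v_i=\mu_i\inp{\vmu}{\vv}$, its support is the set of informative agents. So~\eqref{eq:degenerate} has no unit solution if $\nu\ge3$. If $\nu=2$, its only unit solutions are $\pm(\ve_1-\ve_2)/\sqrt2$, which are not in $\mathcal U$ now.

We use the center-stable manifold theorem~\cite{kelley}: a smooth vector field with a zero at the origin has a locally invariant $C^2$ manifold through the origin, tangent there to the sum of the generalized eigenspaces with nonpositive real part. Here that space is $\vv^\perp$. So the manifold is a graph $\inp{\vv}{\vth}=\psi(\vth^\perp)$, where $\vth^\perp$ is the projection on $\vv^\perp$, and $\psi$ and $\nabla\psi$ vanish at the origin. Let $\phi=\inp{\vv}{\vth}-\psi(\vth^\perp)$. By invariance, the $C^1$ function $F=\inp{\nabla\phi}{\vf}$ vanishes on $\{\phi=0\}$. Hence $F=\chi\phi$, where
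\[
\chi(\vth)=\int_0^1\inp{\vv}{\nabla F(\vth-s\phi(\vth)\vv)}\,ds,\qquad\chi(\zero)=\inp{\vv}{A\vv}=\lambda_1 .
\]

\emph{Step 3: rescaling.} Let $z_t=\phi(\vth(t))/\|\vth(t)\|$ and
\[
\Rc=\{\vth:\ 0<\|\vth\|<\epsilon,\ d(\vth/\|\vth\|,\mathcal U)<\epsilon\}.
\]
For $\epsilon$ small, $t$ large and $\vth(t)\in\Rc$, Taylor's formula and~\eqref{eq:polar} give $z_t=O(\epsilon)$ and
\[
z_{t+1}=z_t+\eta_t\big(\inp{\nabla\phi(\vth(t))}{\vh}-z_t\inp{\vw_t}{\vh}\big)+O(\eta_t^2).
\]
By~\eqref{eq:phi}, the coefficient of $\eta_t$ has conditional mean exactly $b_tz_t$, where
\[
b_t=\chi(\vth(t))-\inp{\vw_t}{\vf(\vth(t))}/\|\vth(t)\| .
\]
For small $\epsilon$, $b_t$ is close to $\chi(\zero)-\lambda'>0$. The conditional variance of the coefficient is within $O(\epsilon)$ of the variance of $\inp{\vv}{\vR}\inp{\vw}{\vR}$ for some $\vw\in\mathcal U$, which is bounded below by compactness. So there are constants $C,c_0>0$, independent of small $\epsilon$, such that
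\begin{equation}\label{eq:z}
z_{t+1}=(1+\eta_tb_t)z_t+\eta_t\xi(t+1)+r_{t+1},\qquad|z_{t+1}-z_t|\le C\eta_t .
\end{equation}
Here $b_t\ge0$, $|r_{t+1}|\le C\eta_t^2$, and $\xi(t+1)$ is a martingale difference bounded by $C$ with conditional variance at least $2c_0$. After decreasing $\epsilon$, we get for large $t$ and $\vth(t)\in\Rc$ that
\begin{equation}\label{eq:z2}
\E[z_{t+1}^2-z_t^2\mid\Fc_t]\ge\big(2c_0-2C|z_t|-O(\eta_t)\big)\eta_t^2\ge c_0\eta_t^2 .
\end{equation}

\emph{Step 4: escape.} Let $E_k$ be the event that $\vth(t)\in\Rc$ for all $t\ge k$ and $z_t\to0$. These events increase with $k$, and their union contains the event at the end of Step 1. It suffices to show that $\Pr(E_k)=0$ for large $k$.

If $\sum_t\eta_t^2=\infty$, stop at the first exit from $\Rc$ after time $k$. The stopped process $z_t$ is bounded, so summing~\eqref{eq:z2} shows that the exit occurs a.s.

If $\sum_t\eta_t^2<\infty$, we follow the two-stage method of~\cite{pemantle}. Take $k$ so large that $\rho:=(\sum_{t\ge k}\eta_t^2)^{1/2}\le1$. Condition on $\Fc_k$ throughout, and let $q=\Pr(E_k^c)$. Let $\sigma$ be the first $t\ge k$ with $\vth(t)\notin\Rc$ or $|z_t|\ge4C\rho$.

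Suppose $\sigma<\infty$ and $\vth(\sigma)\in\Rc$. By Kolmogorov's inequality, with conditional probability at least $1/2$ the partial sums of $\eta_t\xi(t+1)$, from $\sigma$ until the exit from $\Rc$, stay below $2C\rho$ in modulus. In that case, induction in~\eqref{eq:z} shows that $z_t$ keeps its sign and $|z_t|\ge C\rho$ until that exit, so $E_k$ fails. It also fails if $\vth(\sigma)\notin\Rc$. Thus $\Pr(\sigma<\infty)\le2q$. In particular, $q\geq1/2$ if $\sigma=k$.

If $\sigma>k$, then $z_{t\wedge\sigma}^2$ is a submartingale bounded by $25C^2\rho^2$. Its limit is zero on $E_k\cap\{\sigma=\infty\}$, an event of probability at least $1-3q$. Summing~\eqref{eq:z2} gives
\[
c_0\rho^2(1-2q)\le\E\big[\lim_tz_{t\wedge\sigma}^2\big]\le75C^2\rho^2q .
\]
So in all cases $q\ge q_0:=c_0/(2c_0+75C^2)$. For $l\le k$, it follows that $\Pr(E_l\mid\Fc_k)\le1-q_0$. Letting $k\to\infty$, L\'evy's zero-one law gives $\Pr(E_l)=0$.
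\end{proof}

\section{Proof of the Results on Spammers}\label{app:spam}
\begin{proof}[Proof of Lemma~\ref{lem:spam}]
Write $s=\theta_i$, and let $\vy$ be the vector of the other coordinates. A subscript $-i$ deletes the $i$th coordinate. Let $\tau$ be the value of $T(\vR,\vth)$ with $\theta_i$ set to zero, and put
\[
Y=\frac{R_i\tau}{1+sR_i\tau},\qquad Q=\E\Big[\frac{\tau^2}{1-s^2\tau^2}\Big].
\]
The sign $R_i$ is uniform and independent of the other verdicts. Therefore
\begin{equation}\label{eq:spam}
\tilde f_i=(1-s^2)Y,\qquad\E Y=-sQ,\qquad\E\tilde f_i^2\le4\E\tau^2\le4Q .
\end{equation}
When $R_jy_j\ge0$ for all $j\ne i$, we have $\tau\ge\max_j|y_j|$. Every verdict vector has positive probability, so $Q\ge c_1\|\vy\|^2$ for a constant $c_1>0$.

(i) Let $0<a<b<1$. While $s\in[a,b]$, \eqref{eq:spam} gives $f_i\le-\frac14a(1-b^2)\sigma_t^2$, where $\sigma_t^2$ is the conditional variance of $\tilde f_i$. Apply Lemma~\ref{lem:noise} with $\epsilon<\min\{\frac14a(1-b^2),\frac12(b-a)\}$. It shows that $\theta_i(t)$ gains at most $\epsilon$ during any late stay in $[a,b]$. So there are finitely many upcrossings of $[a,b]$, and by symmetry finitely many downcrossings of $[-b,-a]$. This holds for all rational $a,b$, so $\theta_i(t)$ converges.

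(ii) Fix $\epsilon>0$ and let $\Rc=\{\vth\in\Theta:|s|\ge\epsilon,\ \|\vy\|\le\epsilon'\}$, with $\epsilon'>0$ small enough that $|\tau|\le1/2$ on $\Rc$. One update multiplies $1-s^2$ by $(1-\eta_t(1+s)Y)(1+\eta_t(1-s)Y)$. Hence, on $\Rc$ and for large $t$, the conditional expected increment of $-\log(1-s^2)$ is
\[
-2s^2\eta_tQ+O(\eta_t^2Q)\le-c_1\epsilon^2\eta_t\|\vy\|^2 .
\]
On the closed segment $\{\vy=\zero,\ |s|\le1\}\subset\bar\Theta$, we have $\vf=\zero$ and $\|\vft_{-i}\|^2=(n-1)s^2$. By smoothness, for small $\epsilon'$ we have $\|\vf_{-i}\|\le C\|\vy\|$ and $\|\vft_{-i}\|^2\ge\epsilon^2/2$ on $\Rc$. So the conditional expected increment of $\|\vy\|^2$ is at least
\[
-2C\eta_t\|\vy\|^2+\epsilon^2\eta_t^2/2 .
\]
Let $\gamma=c_1\epsilon^2/(2C)$ and $\Psi=-\log(1-s^2)-\gamma\|\vy\|^2$. On $\Rc$, the conditional expected increment of $\Psi$ is at most $-\gamma\epsilon^2\eta_t^2/2$. The function $\Psi$ is bounded below, and $\Psi(\vth(k))$ takes finitely many values for each $k$. Since $\sum_t\eta_t^2=\infty$, summing up to the exit time shows that the iterates a.s.\ leave $\Rc$ after every large $k$. Letting $\epsilon$ run through the rationals in $(0,1)$ proves (ii), including the limits $\pm\ve_i$.

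(iii) Averaging over $R_i$ gives $\vf_{-i}=\E[u_s(\tau)\vR_{-i}]-\vy$. Near $\vth^*$, we have $u_s(\tau)=(1-s^2)\inp{\vy}{\vR_{-i}}+O(\|\vy\|^3)$ and $f_i=O(\|\vy\|^2)$. Therefore
\[
\inp{\vth-\vth^*}{\vf(\vth)}\le\big(n(1-s^2)-1+O(\|\vth-\vth^*\|)\big)\|\vy\|^2\le0
\]
on a ball of small radius $r$ around $\vth^*$. As $\|\vft\|^2\le4n$, the process
\[
\|\vth(t)-\vth^*\|^2+4n\sum_{l\ge t}\eta_l^2,\qquad t\ge k,
\]
stopped on leaving the ball, is a nonnegative supermartingale. For large $k$ it starts below $r^2/2$. It therefore reaches $r^2$ with probability at most $1/2$.
\end{proof}

\section{Proof of Efficiency}\label{app:clt}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
These step-sizes satisfy Assumption~\ref{as} and are not square-summable. So Theorem~\ref{thm:main} gives $\vth(t)\to\varsigma\vmu$ a.s. The rest is the averaging argument of Polyak and Juditsky~\cite{pj}.

If $I\vw=\zero$, then $g_{\vth}$ has zero derivative at $\vmu$ in the direction $\vw$, and hence so does each $\theta_i\theta_j$ with $i\neq j$. This is~\eqref{eq:degenerate} with $\vv=\vmu$, so $\vw=\zero$. Thus $I=\nabla^2V(\vmu)$ is positive definite. Let $D=\diag(1-\mu_i^2)$. By~\eqref{eq:grad}, $\vft(\vR,\vmu)$ has covariance $DID$, and
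\[
\vf(\vmu+\vec\Delta)=-DI\vec\Delta+O(\|\vec\Delta\|^2).
\]

Let $\|\vec\Delta\|_D^2=\inp{\vec\Delta}{D^{-1}\vec\Delta}$. On a small ball $B$ around $\vmu$, we have $\inp{\vec\Delta}{D^{-1}\vf(\vmu+\vec\Delta)}\le-c\|\vec\Delta\|_D^2$ for some $c>0$. Fix $k$, and let $e_t$ be the expectation of $\|\vth(t)-\vmu\|_D^2$ restricted to the event $\vth(k),\dots,\vth(t)\in B$. Then $e_{t+1}\le(1-2c\eta_t)e_t+C\eta_t^2$. Since $\eta_t/\eta_{t+1}=1+o(\eta_t)$, it follows that $e_t=O(\eta_t)$. The same holds at $-\vmu$.

Put $\vec\Delta_t=\varsigma\vth(t)-\vmu$ and $\vec\xi(t+1)=\vft(\vR(t+1),\vth(t))-\vf(\vth(t))$. Summing the recursion gives
\[
DI\sum_{t<N}\vec\Delta_t=\varsigma\sum_{t<N}\vec\xi(t+1)+\sum_{t<N}\frac{\vec\Delta_t-\vec\Delta_{t+1}}{\eta_t}+O\Big(\sum_{t<N}\|\vec\Delta_t\|^2\Big).
\]
Restrict to the event that $\varsigma\vth(t)\in B$ for all $t\ge k$, whose probability tends to one as $k\to\infty$. On it, summation by parts shows that the second term has expected norm $O(\eta_N^{-1/2})$. The third has expected norm $O(\sum_{t<N}\eta_t)=O(\sqrt{N/\log N})$. Both are thus $o(\sqrt N)$ in probability.

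Let $\varsigma_t=1$ if $\inp{\vth(t)}{\vmu}\ge0$ and $\varsigma_t=-1$ otherwise. Then $\varsigma_t=\varsigma$ eventually. The vectors $\varsigma_t\vec\xi(t+1)$ are bounded martingale differences whose conditional covariances converge a.s.\ to the constant matrix $DID$. By the martingale central limit theorem \cite[Corollary 3.1]{hh}, their sum divided by $\sqrt N$ is asymptotically centered Gaussian with covariance $DID$. Multiplying by $(DI)^{-1}$ gives the covariance $I^{-1}$.
\end{proof}

\end{document}
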